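# Saddle Points of Two Time-scale TDC with General Smooth Function Approximation: A Sharp Perturbation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-linear temporal-difference learning with gradient correction (TDC) drives the squared gradient of the projected Bellman error to zero at rate $\tilde O(1/\sqrt T)$. Wang, Zou and Zhou (2021), who proved this, left open whether the points it finds are second-order stationary. We show that they need not be, even with random initialization. On a fixed on-policy problem with 13 states and 4 parameters, every start in an open ball leads to an approximate strict saddle with probability tending to one. We then determine how much added randomness removes the failure. If each step is perturbed at scale $\sigma$, the output has curvature below $-\lambda$ with probability $O\big(\log^2(T/\sigma)/(\lambda^4\sqrt T)\big)$. This holds off-policy, with one Markovian sample per step and no lower bound on the sampling noise. A matching lower bound shows that saddles are avoided uniformly over problems if and only if $\log(1/\sigma)=o(T^{1/4})$. The construction also gives an analytic function of three variables on which gradient descent, from an open set of starts, never reaches an approximate second-order stationary point.

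## 1 Introduction

Temporal-difference learning can diverge when the value function is approximated non-linearly (Tsitsiklis and Van Roy, 1997). Gradient-TD methods address this by descending the mean-square projected Bellman error (MSPBE), with an auxiliary vector learned on a faster time scale (Sutton et al., 2009; Maei et al., 2009). Wang, Zou and Zhou (2021) gave a finite-time analysis of the non-linear TDC algorithm along a single off-policy trajectory.

Their guarantee concerns the gradient only. The MSPBE is non-convex, so a small gradient is compatible with a saddle point, and their paper closes by asking whether this happens. Two familiar principles suggest that it does not: random initialization avoids strict saddles, and sampling noise pushes iterates away from them.

In this paper we show that both principles can fail for TDC, and that a very small perturbation is enough to restore the guarantee. Perturbations of size $\exp(-T^{0.24})$ suffice on every problem satisfying our assumptions, while perturbations of size $\exp(-T^{0.26})$ give no uniform guarantee.

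### 1.1 Challenges and Contributions

**Saddles that attract an open set.** Stable-manifold arguments exclude convergence to a single strict saddle. Our iterates instead slide ever more slowly along a valley, where two transverse directions take turns being unstable. Each direction contracts more in its stable phase than it expands in its unstable phase. We realize this landscape exactly as an MSPBE and control the stochastic two time-scale iterates on it (Theorem 2). In a second example, sampling noise carries TDC from a local minimum to strict saddles (Theorem 3).

**Escape with two time scales and Markovian noise.** With a constant step-size ratio, the coupling between the two variables can be much stronger than the negative curvature to be detected. The sampling noise can also be exponentially larger than the perturbation. We handle both with an indefinite quadratic form in the difference of two coupled runs (Theorem 1).

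**A sharp threshold.** The upper and lower bounds on the failure probability both scale as $\log^2(1/\sigma)/\sqrt T$. This requires an escape radius independent of $\sigma$, which we obtain from a gap in the spectrum of the Hessian.

### 1.2 Related Work

**Gradient-TD and two time-scale methods.** First-order rates for non-linear TDC are due to Xu and Liang (2021), with batches, and Wang et al. (2021), without. Zeng and Doan (2024) match the latter rate. Recent work treats convergence, concentration and bias of Markovian two time-scale schemes (Mahadevan et al., 2026; Singh et al., 2026; Lamouri et al., 2026). To our knowledge, there is no earlier second-order guarantee for single-sample non-linear TDC.

**Escaping saddles with noise.** Analyses of stochastic gradient descent (SGD) typically assume that the noise excites unstable directions, or inject noise of polynomial size (Pemantle, 1990; Ge et al., 2015; Daneshmand et al., 2018; Fang et al., 2019; Jin et al., 2021). Second-order results for bilevel and actor-critic methods use inner loops (Huang et al., 2022; Mu and Klabjan, 2024). We take the idea of coupling two runs from Jin et al. (2017).

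**Random initialization.** Gradient descent almost never converges to a strict saddle (Lee et al., 2019), but escape can take time exponential in the dimension (Du et al., 2017). Corollary 2 makes this time infinite in dimension three. Like the example of Du et al., ours uses earlier contraction to postpone escape. In slow-fast systems this is called delayed loss of stability (Neishtadt, 1987). Multiplicative noise is known to stabilize saddles at a fixed step size (Ziyin et al., 2022; Chen et al., 2023). In our examples the step size vanishes while the negative curvature stays fixed.

## 2 Preliminaries

### 2.1 Markov Decision Process

Consider a Markov decision process with bounded rewards and discount factor $\gamma\in(0,1)$. The target policy is $\pi$. Data come from a behavior policy $\pi_b$ with stationary state distribution $\mu$. A sample is $O=(s,a,\mathsf r,s')$, with importance ratio $\rho=\pi(a|s)/\pi_b(a|s)$.

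In the *i.i.d. setting*, samples are independent with $s\sim\mu$. In the *Markovian setting*, they are consecutive transitions from an arbitrary initial state. We write $\mathbb E_\mu$ for expectation over a stationary sample.

### 2.2 Function Approximation

Values are approximated by $V_\theta$, $\theta\in\mathbb R^N$. Put
$$\phi=\nabla V_\theta(s),\qquad \phi'=\nabla V_\theta(s'),\qquad \delta=\mathsf r+\gamma V_\theta(s')-V_\theta(s),$$
$$A_\theta=\mathbb E_\mu[\phi\phi^\top],\qquad b_\theta=\mathbb E_\mu[\rho\delta\phi],\qquad \omega(\theta)=A_\theta^{-1}b_\theta .$$
The MSPBE is $J(\theta)=b_\theta^\top A_\theta^{-1}b_\theta$. We write $\lambda_{\min}(\theta)$ for the smallest eigenvalue of $\nabla^2J(\theta)$.

## 3 TDC with Non-Linear Function Approximation

For $w=(\theta,\omega)$, the two TDC directions are
$$G(w;O)=\rho\delta\phi-\gamma\rho\phi'\phi^\top\omega-(\rho\delta-\phi^\top\omega)\nabla^2V_\theta(s)\,\omega,\qquad g(w;O)=(\rho\delta-\phi^\top\omega)\phi .$$
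Let $\bar G,\bar g$ be their stationary means, and let $z=\omega-\omega(\theta)$ be the tracking error. Then
$$\bar g(w)=-A_\theta z,\qquad \bar G(\theta,\omega(\theta))=-\tfrac12\nabla J(\theta). \tag{1}$$
The second identity follows by differentiating $J=\max_\omega(2b_\theta^\top\omega-\omega^\top A_\theta\omega)$.

> **Algorithm 1: Non-linear TDC with perturbation size $\sigma$**
>
> **Input:** $T,\alpha,\beta,\sigma$, and $w_0$ with $\|\omega_0\|\le R_\omega$.
>
> 1. Draw $W$ uniformly from $\{0,\dots,T-1\}$.
> 2. For $t=0,\dots,W-1$, observe $O_t$, draw $\xi_t=(\xi_t^\theta,\xi_t^\omega)$ uniformly from the unit ball of $\mathbb R^{2N}$, and set
> $$\theta_{t+1}=\theta_t+\alpha G(w_t;O_t)+\sigma\xi^\theta_t,\qquad \omega_{t+1}=\Pi_{R_\omega}\big(\omega_t+\beta g(w_t;O_t)+\sigma\xi_t^\omega\big).$$
>
> **Output:** $\theta_W$.

Here $\Pi_{R_\omega}$ projects onto the ball of a fixed radius $R_\omega>\sup_\theta\|\omega(\theta)\|$. For $\sigma=0$ this is the algorithm of Wang et al. (2021). We use their optimized order of step sizes:
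$$\beta=1/\sqrt T,\qquad \alpha=\eta\beta,\qquad \eta\in(0,1]\text{ constant}.$$
For the analysis, the recursion is continued beyond time $W$.

### 3.1 Non-asymptotic Error Bounds

**Assumption 1 (Boundedness and smoothness).** $V_\theta(s)$ is $C^4$ in $\theta$. It and its derivatives up to order four are bounded uniformly in $(\theta,s)$.

**Assumption 2 (Non-singularity).** $A_\theta\succeq\lambda_vI$ for all $\theta$, with $\lambda_v>0$.

**Assumption 3 (Bounded ratio).** $\rho\le\rho_{\max}$.

**Assumption 4 (Uniform ergodicity).** In the Markovian setting, $\sup_s d_{TV}(\mathbb P(s_t\in\cdot\mid s_0=s),\mu)\le m\kappa^t$ for some $m$ and $\kappa<1$.

These are the assumptions of Wang et al. with one more derivative, which makes $\nabla^2J$ Lipschitz. Constants $C,c$ may depend on $N$, $\gamma$, the bounds above, $R_\omega$, and the margin $R_\omega-\sup\|\omega(\theta)\|$. Subscripts show any further dependence.

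**Theorem 1 (Upper bound).** Under Assumptions 1–4 there is $\eta_0>0$ such that the following holds in both settings. For all $\eta\le\eta_0$, $T\ge2$, $0<\sigma\le\beta$, $\lambda>0$ and every start,
$$\mathbb E\|\nabla J(\theta_W)\|^2\le\frac{C_\eta}{\sqrt T},\qquad \mathbb P\big(\lambda_{\min}(\theta_W)\le-\lambda\big)\le C_\eta\frac{\log^2(T/\sigma)}{\lambda^4\sqrt T}.$$

**Theorem 2 (Lower bound).** Fix $\gamma\in(0,1)$. There are $c_*,r_0,\eta_0>0$ and a family of on-policy problems with 13 states, $N=4$ and analytic $V_\theta$, satisfying Assumptions 1–4 with common constants. In both settings, for $\eta\le\eta_0$, $R_\omega\ge3$, $\|w_0\|\le r_0$ and $T\ge T_0(\eta)$:

(a) Let $\sigma=0$. On one fixed problem in the family,
$$\mathbb P\big(\lambda_{\min}(\theta_W)\le-c_*\big)\ge1-C_\eta/\sqrt T .$$
Moreover, with probability at least $1-1/T$, every $t<T$ satisfies $\lambda_{\min}(\theta_t)\le-c_*$ or $\|\nabla J(\theta_t)\|\ge c_*/100$.

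(b) Let $\sigma\le T^{-10^4}$. On some problem in the family,
$$\mathbb P\big(\lambda_{\min}(\theta_W)\le-c_*\big)\ge\frac12\min\Big\{1,\ \frac{\log^2(1/\sigma)}{10^8\sqrt T}\Big\}.$$

The two theorems immediately give the threshold.

**Corollary 1.** Fix problem constants that admit the family in Theorem 2, and a sufficiently small $\eta$. Let $0\le\sigma_T\le1/\sqrt T$. The supremum over problems and starts of $\mathbb P(\lambda_{\min}(\theta_W)\le-\lambda)$ tends to zero for every $\lambda>0$ if and only if
$$\log(1/\sigma_T)=o(T^{1/4}).$$

The construction also applies to exact gradient descent.

**Corollary 2.** There are a bounded analytic $U:\mathbb R^3\to\mathbb R$ with bounded derivatives and an open ball with the following property. For every small enough step size and every start in the ball, each gradient descent iterate has $\|\nabla U\|\ge1/200$ or a Hessian eigenvalue at most $-1/2$.

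In these examples one coordinate drifts without bound. This cannot happen when $J$ is analytic and periodic. In that case gradient descent with a small step converges (Absil et al., 2005), and almost never to a strict saddle (Lee et al., 2019). TDC can fail even there.

**Theorem 3 (Failure caused by sampling noise).** Fix $\gamma\in(0,1)$, a sufficiently small $\eta$, and $\delta_0\in(0,1)$. There is an on-policy problem satisfying Assumptions 1–4, with $V_\theta$ analytic and periodic in every coordinate, together with a local minimizer $\theta^*$ of $J$ and numbers $\lambda,r_0>0$, such that the following holds. In both settings, for $\sigma=0$, $R_\omega\ge3$ and every start within $r_0$ of $(\theta^*,\omega(\theta^*))$,
$$\liminf_{T\to\infty}\mathbb P\big(\lambda_{\min}(\theta_W)\le-\lambda\big)\ge1-\delta_0 .$$

**Remark 1.** With $\sigma=1/T$, Theorem 1 gives $\|\nabla J\|\le\epsilon$ and $\nabla^2J\succeq-\sqrt\epsilon I$, with any fixed confidence, from $\tilde O(\epsilon^{-4})$ samples. This matches the dependence on $\epsilon$ of perturbed SGD with independent unbiased gradients (Jin et al., 2021). The proof uses the form of the updates only through (1) and their smoothness. It therefore also covers non-linear GTD2, and SGD with Markovian data under the same bounds.

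**Remark 2.** The ball in Theorem 2(a) can be made arbitrarily large. Rewards are zero, so after replacing $V_\theta$ by $nV_{\theta/n}$ and $R_\omega$ by $nR_\omega$, the iterates $w_t/n$ follow the original recursion. Hessians of $J$ at corresponding points are unchanged. Thus, for any initialization distribution, some problem makes the failure probability as close to one as desired.

## 4 Proof Sketch

**Step 1.** The function $J+\|z\|^2$ decreases on average. Hence the mean update has squared size $O(1/\sqrt T)$ at a typical time.

**Step 2.** Let $K=\log(T/\sigma)$. At a point with curvature $-\lambda$, reflect one perturbation and reuse all other randomness. The two runs separate exponentially while both stay in a neighborhood of radius of order $\lambda$. One of them must leave within $O(K/(\alpha\lambda))$ steps.

**Step 3.** By Step 1, the typical squared displacement over that many steps is $O(K^2/(\lambda^2\sqrt T))$. Markov's inequality then gives Theorem 1.

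**Step 4.** For the lower bound, the iterate slides down a valley of slope $1/M$, and the unstable direction changes after time of order $M$, measured in units of $1/\alpha$ steps. Perturbations smaller than $e^{-CM}$ have no time to grow. A bounded objective can sustain this slope for time of order $M^2$, out of a total of order $\sqrt T$.

## 5 Conclusion

Non-linear TDC has no second-order guarantee from random initialization and sampling noise alone. Random perturbations provide a uniform guarantee exactly when $\log(1/\sigma)=o(T^{1/4})$, and they preserve the first-order rate.

**Limitations.** We treat step sizes of order $1/\sqrt T$ with a small constant ratio. The dependence on $\sigma$ and $T$ is tight, but we do not prove this for the power of $\lambda$. The counterexamples use an exact symmetry, and their constants are very conservative. A second-order stationary point of $J$ need not be a TD fixed point.

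# Appendix

Let $\mathcal F_t$ contain the history before $O_t$ and $\xi_t$ are drawn, including $s_t$ in the Markovian setting. Constants without subscripts, including those in $O(\cdot)$, do not depend on $T,\sigma,\lambda$ or $\eta$.

## A Useful Lemmas

By Assumptions 1–3, $G$, $g$ and their first two derivatives in $w$ are bounded when $\omega$ is bounded. The functions $\omega(\theta)$ and $J(\theta)$ are bounded with three bounded derivatives. In particular,
$$\|w_{t+1}-w_t\|\le C\beta,\qquad \|\bar G(w)+\tfrac12\nabla J(\theta)\|\le C\|z\|.$$

### A.1 Markovian Noise

Call random functions $\psi_t(O)$ *slow with constant $B$* if $\psi_t$ is $\mathcal F_t$-measurable and
$$\mathbb E_\mu\psi_t=0,\qquad\|\psi_t\|_\infty\le B,\qquad\|\psi_{t+1}-\psi_t\|_\infty\le B\beta .$$
The next lemma uses the Poisson-equation method (Benveniste et al., 1990).

**Lemma 1.** A slow sequence has a decomposition
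$$\psi_t(O_t)=d_t+e_t-e_{t+1}+O(B\beta), \tag{2}$$
where $d_t$ is a martingale difference, $e_t$ is $\mathcal F_t$-measurable, and $|d_t|,|e_t|\le CB$. The following hold for sums over intervals of length $n$ within $[0,3T]$, also conditionally on the history when the sequence starts.

(i) The sum has expectation $O(B(1+n\beta))$. Its largest partial sum has second moment $O(B^2n)$.

(ii) With probability at least $1-T^{-2}$, the sums over all intervals are simultaneously $O(B\sqrt{n\log T})$.

(iii) Let $\varepsilon_T=\sqrt{\beta\log T}$. On the event in (ii), all positive weights with $|\log(p_{t+1}/p_t)|\le C\beta$ satisfy
$$\Big|\sum_{t=t_1}^{t_2-1}p_t\psi_t(O_t)\Big|\le CB\varepsilon_T\Big(\sum_{t=t_1}^{t_2-1}p_t+\frac{p_{t_1}}\beta\Big).$$
The last term can be omitted if $t_2-t_1\ge1/\beta$.

*Proof.* In the i.i.d. setting take $d_t=\psi_t(O_t)$ and $e_t=0$. In the Markovian setting, for a fixed centered $\psi$, put
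$$\hat\psi(s)=\sum_{j\ge0}\mathbb E[\psi(O_j)\mid s_0=s].$$
This map is linear, $\|\hat\psi\|_\infty\le C\|\psi\|_\infty$ by Assumption 4, and $\hat\psi(s)=\mathbb E[\psi(O)+\hat\psi(s')\mid s]$. Take
$$e_t=\hat\psi_t(s_t),\qquad d_t=\psi_t(O_t)+\hat\psi_t(s_{t+1})-\hat\psi_t(s_t).$$
The remainder in (2) is $(\hat\psi_{t+1}-\hat\psi_t)(s_{t+1})$.

Since $n\beta\le C\sqrt n$, Doob's inequality gives (i). Azuma's inequality and a union bound give (ii).

For (iii), split the interval into blocks of length between $1/\beta$ and $4/\beta$, using one block if it is shorter. Within a block the weights are comparable, and their total variation is at most $C$ times the first weight. Summation by parts and (ii) bound the block's sum by $CB\varepsilon_T/\beta$ times that weight. Add these bounds. ∎

### A.2 Gradient and Tracking Error

As in Wang et al. (2021), the tracking error is controlled jointly with the gradient.

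**Lemma 2.** For sufficiently small $\eta$ and $0\le\sigma\le\beta$,
$$\sum_{t<3T}\mathbb E\big[\alpha\|\nabla J(\theta_t)\|^2+\beta\|z_t\|^2\big]\le C.$$

*Proof.* Projection cannot increase $\|z_{t+1}\|$, because $\omega(\theta_{t+1})$ lies in the ball. Write $\nabla J_t=\nabla J(\theta_t)$. Taylor expansion and (1) give
$$\|z_{t+1}\|^2\le(1-2\beta\lambda_v)\|z_t\|^2+C\alpha\|z_t\|(\|\nabla J_t\|+\|z_t\|)+\beta\psi_t(O_t)+\sigma n_t^\top\xi_t+C\beta^2, \tag{3}$$
$$J(\theta_{t+1})\le J(\theta_t)-\tfrac\alpha2\|\nabla J_t\|^2+C\alpha\|\nabla J_t\|\|z_t\|+\beta\psi'_t(O_t)+\sigma {n'_t}^\top\xi_t+C\beta^2 .$$
Here $n_t,n_t'$ are bounded and $\mathcal F_t$-measurable. The centered first-order terms $\psi_t,\psi_t'$ are bounded Lipschitz functions of $w_t$, so they are slow with constant $C$.

For small $\eta$, Young's inequality bounds the combined drift by $-\frac\alpha4\|\nabla J_t\|^2-\beta\lambda_v\|z_t\|^2$. Sum, take expectations, and apply Lemma 1(i). The result follows because $J+\|z\|^2$ is bounded and $T\beta^2=1$. ∎

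## B Proof of Theorem 1

Lemma 2 gives the gradient bound. For the curvature bound, put $K=\log(T/\sigma)\ge1$. We may assume
$$\lambda\le\sup\|\nabla^2J\|,\qquad \lambda^4\ge C'_\eta K^2\beta \tag{4}$$
for a large constant $C'_\eta$, since otherwise the claim is trivial. This makes $T$ large and $(\beta+\varepsilon_T)/(\eta\lambda^2)$ small.

Set
$$r=c_0\eta\lambda,\qquad n=\lceil C_1K/(\alpha\lambda)\rceil,$$
with $c_0$ small and $C_1$ large. By (4), $1/\beta\le n<T$. Let $\mathcal E_t$ be the event that
$$\|\theta_k-\theta_t\|>r\quad\text{or}\quad\|z_k\|>r\qquad\text{for some }k\in[t,t+n+1].$$

### B.1 Escape from Negative Curvature

**Lemma 3.** For $t<T$, on $\{\lambda_{\min}(\theta_t)\le-\lambda\}$ we have $\mathbb P(\mathcal E_t\mid\mathcal F_t)\ge0.4$.

*Proof.* We may assume $\|z_t\|\le r$. Let $H=\nabla^2J(\theta_t)$, let $\mathbf e$ be a unit eigenvector for its smallest eigenvalue, and let $D$ be the Jacobian of $\omega(\cdot)$ at $\theta_t$.

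*A spectral gap.* Divide $(-\lambda,-\lambda/2)$ into $N$ equal open intervals. At most $N-1$ eigenvalues lie there, so one interval contains none. Let $-\ell$ be its midpoint and put $\tilde H=H+\ell I$. Then $\ell\in[\lambda/2,\lambda]$ and
$$\|\tilde Hu\|\ge\frac{\lambda}{4N}\|u\|,\qquad \|Hu\|\le(1+4N)\|\tilde Hu\|,\qquad \mathbf e^\top\tilde H\mathbf e\le-\frac\lambda{4N}. \tag{5}$$

*Coupling.* Define a second run $w'$ by reflecting $\xi_t$ in the hyperplane orthogonal to $(\mathbf e,D\mathbf e)$, keeping all other randomness. The two runs have the same conditional law. Put
$$u_k=\theta_k-\theta'_k,\qquad v_k=\omega_k-\omega'_k-Du_k,\qquad \Delta_k=(u_k,v_k),$$
$$Q_k=u_k^\top\tilde Hu_k+\|v_k\|^2 .$$
The norm $\|\Delta_k\|$ is equivalent to $\|w_k-w_k'\|$. As long as neither run has exited, projection is inactive, because $r$ and $\beta$ are small. Hence $v_{t+1}=0$ and $u_{t+1}$ is parallel to $\mathbf e$. With probability at least $0.9$, $\|u_{t+1}\|\ge c\sigma$, and then
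$$Q_{t+1}\le-c\lambda\sigma^2. \tag{6}$$
We work on this event.

*Mean change of $Q$.* Before exit, both runs lie within $Cr$ of $(\theta_t,\omega(\theta_t))$. Differentiate (1) at that point and write $F=\partial_\omega\bar G$ there. This gives
$$\bar G(w)-\bar G(w')=-\tfrac12Hu+Fv+O(r\|\Delta\|),\qquad \bar g(w)-\bar g(w')=-A_{\theta_t}v+O(r\|\Delta\|).$$
Later perturbations cancel. The increment of $u$ is $\alpha(G-G')$ and that of $v$ is $\beta(g-g')-\alpha D(G-G')$, where primes denote evaluation at $w'$.

By (5), $r\|\Delta\|\le Cc_0\eta(\|\tilde Hu\|+\|v\|)$. The stationary mean of the first-order change in $Q$ is therefore at most
$$\alpha\ell\,u^\top\tilde Hu-\alpha\|\tilde Hu\|^2-2\beta\lambda_v\|v\|^2+C\alpha\|v\|(\|\tilde Hu\|+\|v\|)+Cc_0\alpha(\|\tilde Hu\|+\|v\|)^2 .$$
For small $c_0$ and $\eta$, this is at most
$$\alpha\ell Q-\tfrac\alpha2(\|\tilde Hu\|^2+\|v\|^2)\le\alpha\ell Q-c\alpha\lambda^2\|\Delta\|^2 .$$
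Since $\|\Delta_{k+1}-\Delta_k\|\le C\beta\|\Delta_k\|$, we obtain
$$Q_{k+1}\le(1+\alpha\ell)Q_k+\|\Delta_k\|^2\big(-c\alpha\lambda^2+C\beta^2+\beta\psi_k(O_k)\big), \tag{7}$$
where $\psi_k$ is the centered first-order change divided by $\beta\|\Delta_k\|^2$.

*Noise.* Write $G-G'$ and $g-g'$ as integrals of Jacobians along the segment between the runs. This shows that $\psi_k$ is a bounded Lipschitz function of $(w_k,w_k',\Delta_k/\|\Delta_k\|)$. Each argument moves by $O(\beta)$ per step. Frozen at the first exit time, the sequence $\psi_k$ is thus slow with constant $C$.

Suppose neither run exits, and the event of Lemma 1(ii) holds. Multiply (7) by $(1+\alpha\ell)^{-(k-t)}$ and sum over $k=t+1,\dots,t+n$. Lemma 1(iii), with $p_k=(1+\alpha\ell)^{-(k-t)}\|\Delta_k\|^2$, gives
$$(1+\alpha\ell)^{-n}Q_{t+n+1}-Q_{t+1}\le\big(-c\alpha\lambda^2+C\beta^2+C\beta\varepsilon_T\big)\sum_kp_k\le0,$$
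by (4). With (6), this yields $|Q_{t+n+1}|\ge c\lambda\sigma^2e^{C_1K/4}$. But $|Q_{t+n+1}|\le C$ and $\lambda\ge T^{-1/8}$, a contradiction for large $C_1$.

Both runs therefore stay with probability at most $0.1+T^{-2}\le0.2$. They have the same law, so each exits with probability at least $0.4$. ∎

### B.2 Exits Are Rare

Decompose the displacement into mean updates, sampling noise and perturbations. Cauchy–Schwarz, Lemma 1(i) and Doob's inequality give
$$\mathbb E\max_{t\le k\le t+n+1}\|\theta_k-\theta_t\|^2\le C\alpha^2n\sum_{k=t}^{t+n}\mathbb E\|\bar G(w_k)\|^2+C\beta^2n .$$
By Lemma 2 and $n\beta\ge1$, its average over $t<T$ is at most $C_\eta\alpha^2n^2\beta\le C_\eta K^2\beta/\lambda^2$. The average probability of displacement exceeding $r$ is therefore at most $C_\eta K^2\beta/\lambda^4$.

The tracking error moves by at most $C\beta$ per step. If $\|z_k\|>r$ in the window, it exceeds $r/2$ for at least $cr/\beta$ consecutive indices. Hence
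$$\sum_{j=t}^{t+2n}\|z_j\|^2\ge cr^3/\beta .$$
By Lemma 2, the expectation of this sum, averaged over $t<T$, is at most $Cn\beta$. The average probability of this type of exit is at most $Cn\beta^2/r^3\le C_\eta K\beta/\lambda^4$.

Finally, Lemma 3 gives
$$0.4\,\mathbb P(\lambda_{\min}(\theta_W)\le-\lambda)\le\frac1T\sum_{t<T}\mathbb P(\mathcal E_t)\le C_\eta\frac{K^2\beta}{\lambda^4}. \qquad ∎$$

## C Proofs of the Lower Bounds

### C.1 Realizing a Valley as an MSPBE

Let $\theta=(x,y_1,y_2,p)$ and $q=p+x$. Define
$$U(x,y)=-U_0(x)+\sum_{i=1}^2a_i(x)(1-\cos y_i),\qquad f=\tfrac12+10^{-6}U .$$
Here $U_0=\arctan(x/M)$ with $M\ge100$, or $U_0=0$. Its slope $\nu=U_0'$ satisfies $|\nu'|\le\nu/100$. The analytic functions $a_i$ will have $|a_i|\le3\cdot10^4$ and four derivatives bounded by an absolute constant. Thus $f\in[\frac14,\frac34]$.

The chain has states $0,\dots,12$, one action and zero rewards. From state $0$ it moves uniformly to one of the ten states $1,3,5,6,\dots,12$. It moves $1\to2$ and $3\to4$, and every other state returns to $0$. The chain is irreducible and aperiodic. Every nonzero state has stationary mass $\mu_*=1/22$.

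| States | Values $V_\theta$ |
|---|---|
| $0$ | $0$ |
| $1,\ 2$ | $\sin q,\ \sqrt f\cos q$ |
| $3,\ 4$ | $-\cos q,\ \sqrt f\sin q$ |
| $5,\ 6$ | $\sqrt{1-f}\cos q,\ \sqrt{1-f}\sin q$ |
| $7,\ 8$ | $\cos x,\ \sin x$ |
| $9,\ 10$ | $\cos y_1,\ \sin y_1$ |
| $11,\ 12$ | $\cos y_2,\ \sin y_2$ |

Since $\sum_sV_\theta(s)^2=5$,
$$b_\theta=\mu_*\gamma\big(V(2)\nabla V(1)+V(4)\nabla V(3)\big)=\mu_*\gamma\sqrt f\,\nabla q .$$
Put $\bar\omega=\omega_p+\omega_x$. Summing $(\phi^\top\omega)^2$ over states gives
$$\Lambda:=b_\theta^\top\omega-\tfrac12\omega^\top A_\theta\omega=\mu_*\Big[\gamma\sqrt f\,\bar\omega-\bar\omega^2-\frac{\omega_x^2+\omega_{y_1}^2+\omega_{y_2}^2}2-\frac{(\nabla f^\top\omega)^2}{8f(1-f)}\Big]. \tag{8}$$
Hence $A_\theta\succeq(\mu_*/3)I$, and Assumptions 1–4 hold with common constants. Maximizing (8) gives
$$\omega(\theta)=(0,0,0,\gamma\sqrt f/2),\qquad J=\gamma^2f/44 .$$
Put $c_*=10^{-6}\gamma^2/88$ and $h=c_*\alpha$, so that $\frac12\nabla J=c_*\nabla U$.

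We take $R_\omega=3$. Projection never acts on the events used below, so larger radii give the same iterates there.

**Mean updates.** On-policy, $g$ and $G-g$ are respectively the $\omega$-gradient and the negative $\theta$-gradient of $\delta\,\phi^\top\omega-\frac12(\phi^\top\omega)^2$. Thus $\bar g=\nabla_\omega\Lambda$ and $\bar G-\bar g=-\nabla_\theta\Lambda$. Differentiate (8), using $\nabla f^\top\omega=\nabla f^\top z$ and
$$f_x=-10^{-6}\nu+O(\|y\|^2),\quad f_{xx}=O(\nu+\|y\|^2),\quad f_{y_i},f_{xy_i}=O(|y_i|),\quad f_{y_1y_2}=0 .$$
The result is
$$\begin{aligned}(\bar G-\bar g)_x&=c_*\nu+O(\nu\|z\|+\|y\|^2),\\ \bar g_{y_i}&=-\mu_*\omega_{y_i}+O(|y_i|\|z\|),\\ \bar G_{y_i}&=-c_*a_i(x)\sin y_i+O(|\omega_{y_i}|+|y_i|\|z\|).\end{aligned} \tag{9}$$

**Invariance.** For every transition,
$$y_i=\omega_{y_i}=0\quad\Longrightarrow\quad G_{y_i}=g_{y_i}=0. \tag{10}$$
All values except $\sin y_i$ are even in $y_i$, which proves (10) for transitions not involving that state. A transition into it starts at $0$, where $\phi$ and $\nabla^2V$ vanish. A transition out of it has $\delta=\phi^\top\omega=0$.

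### C.2 Dynamics near the Valley

Fix $r,\Gamma\in(0,1]$ such that $\|\nabla J\|\le\Gamma$ on the tube $\{|y_1|,|y_2|\le r\}$. Let $\zeta\in(0,1]$ satisfy $\zeta\ge T\sigma$. Define
$$Y_i=y_i^2+\omega_{y_i}^2/\Gamma+\zeta^2,\qquad X=x-\eta\omega_x .$$
Let $\psi^x_t$ be the centered version of $(G-g)_x(w_t;\cdot)$. It is slow with constant $C$.

**Lemma 4.** Let $\|z_0\|\le1$, let $\eta$ be small, and let $T\ge T_0(\eta,\Gamma)$. With probability at least $1-1/T$, Lemma 1(ii) holds for $\psi^x$, and the following hold for every $t_2\le T$ such that the iterates before $t_2$ lie in the tube.

(i) For $t\le t_2$, $\|z_t\|\le e^{-c\beta t}\|z_0\|+C\eta\Gamma\le2$, and projection is inactive.

(ii) For $t<t_2$,
$$X_{t+1}-X_t=h\nu(x_t)\big(1+O(\|z_t\|)\big)+O(h\|y_t\|^2+\sigma)+\alpha\psi_t^x(O_t).$$

(iii) If $Y_{i,t}\ge T\zeta^2$ for $t_1\le t<t_2$, then
$$\log\frac{Y_{i,t_2}}{Y_{i,t_1}}\le C_\Gamma-2h\sum_{t=t_1}^{t_2-1}\big(a_i(x_t)-C(\eta\Gamma+r^2)\big).$$

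In addition, $Y_{i,t+1}\le(1+C_\Gamma\beta)Y_{i,t}$ always holds.

*Proof.* We intersect the events of Lemma 1(ii) for four slow sequences: the one in (3), $\psi^x$, and one for each $i$ defined below.

(i) Since $\sigma\le\beta^2$, (3) gives
$$\|z_{t+1}\|^2\le(1-\beta\lambda_v)\|z_t\|^2+C\beta\eta^2\Gamma^2+\beta\psi_t(O_t)+C\beta^2 .$$
Unroll and apply Lemma 1(iii) with geometric weights. The last two terms contribute $O(\varepsilon_T)$, which is at most $\eta^2\Gamma^2$ for large $T$. This proves the bound. It also gives $\|\omega_t\|\le2.5$, so projection is inactive.

(ii) Without projection, $X_{t+1}-X_t=\alpha(G-g)_x+O(\sigma)$. Apply (9).

(iii) Drop the index $i$, and write $v=\omega_{y_i}$ and $E=y^2+v^2/\Gamma$. By (10), $G_y$ and $g_y$ are linear combinations of $y$ and $v$ with bounded Lipschitz coefficients. Projection multiplies $v$ by $1-O(\beta)$. Hence $(y,v)$ moves by at most $C\beta\sqrt Y$ per step, which proves the last assertion of the lemma. It also shows that the centered part of
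$$(2\alpha yG_y+2\beta vg_y/\Gamma)/(\beta Y)$$
is slow with constant $C_\Gamma$. Call it $\psi^y_t$.

By (9) and Young's inequality,
$$2\alpha y\bar G_y+2\beta v\bar g_y/\Gamma\le-2ha\,y\sin y-\beta\mu_*v^2/\Gamma+C\big(\alpha\eta\Gamma+\alpha\|z\|+\beta\|z\|^2/\Gamma\big)y^2 .$$
For small $\eta$, $\beta\mu_*\ge2h\sup|a|$. Using (i) and $|y|\le r$, the right side is at most
$$\big(-2ha(x_t)+Ch(\eta\Gamma+r^2)+C_\Gamma\beta e^{-c\beta t}\big)E .$$
The perturbation and the second-order terms contribute at most $C_\Gamma\beta^2Y$. When $Y\ge T\zeta^2$, we also have $|E-Y|\le\beta^2Y$. Therefore
$$\log\frac{Y_{t+1}}{Y_t}\le-2ha(x_t)+Ch(\eta\Gamma+r^2)+C_\Gamma\beta e^{-c\beta t}+\beta\psi_t^y(O_t)+C_\Gamma\beta^2 .$$
Over $n\le T$ steps, the noise sum is at most $C_\Gamma\beta\sqrt{n\log T}\le h\eta\Gamma n+1$ for large $T$. Summing proves (iii). ∎

### C.3 Proof of Theorem 2

Take $U_0=\arctan(x/M)$, so that $1/\nu=M+x^2/M$, and
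$$a_{1,2}(x)=e^{\pm10\cos x}-2+\frac{800}{100+x^2}.$$
Both functions are at least $-2$ everywhere and at least $2$ for $|x|\le10$. For $x\ge43.9$, at least one is below $-0.6$.

Let $S$ satisfy $M^2\le S\le\sqrt T$ and put $L=(S^2/M)^{1/3}$, so that $M\le L\le T^{1/3}$. Assume
$$L\ge\log T,\qquad\sigma\le e^{-10^4L}.$$
Work on the event of Lemma 4 with $\Gamma=1$ and $\zeta=Te^{-10^4L}$. Choose $r$ and $\eta_0$ small enough that the error $C(\eta+r^2)$ in (iii) is at most $1$.

We prove by induction that, for $t\le S\sqrt T$,
$$-1\le x_t\le10(MS)^{1/3},\qquad Y_{i,t}\le C_2r_0^2e^{-2ht}+1/T. \tag{11}$$
Here $C_2$ is a large constant and $r_0\le0.01$ is then chosen small. Assume (11) before time $t_2$. Those iterates lie in the tube and satisfy $1/\nu(x_t)\le101L$.

**Motion along the valley.** Sum Lemma 4(ii) over an interval of length $n$ ending by $t_2$. The errors are bounded as follows.

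- The tracking term is at most $C\eta(1+h\sum\nu)$.
- The terms involving $y$ and $\sigma$ total at most $CC_2r_0^2+o(1)$.
- The noise is at most $C\alpha\sqrt{n\log T}\le hn/(1000L)+C\alpha L\log T\le0.101\,h\sum\nu+o(1)$.
- Replacing $X$ by $x$ costs at most $4\eta$.

For small $\eta_0,r_0$ and large $T$, all $t'<t''\le t_2$ therefore satisfy
$$\Big|x_{t''}-x_{t'}-h\sum_{t=t'}^{t''-1}\nu(x_t)\Big|\le\frac h4\sum_{t=t'}^{t''-1}\nu(x_t)+0.01. \tag{12}$$
In particular, $x$ never falls more than $0.01$ below an earlier value. Each single step is smaller than $0.001$.

**Laps.** Let $\tau_0=0$, and for $j\ge1$ let $\tau_j$ be the first time that $x\ge2\pi j$. Call $[\tau_j,\tau_{j+1})$ lap $j$. During it, $\nu$ is within a factor $1.1$ of $\nu_j=\nu(2\pi j)$. Measure duration as $h$ times the number of steps, and consider only times before $t_2$.

By (12), lap $j$ has duration at most $10/\nu_j$. A complete lap includes the passage from $2\pi j+0.02$ to $2\pi j+1.02$. This passage has duration at least $0.7/\nu_j$, and $\cos x\ge1/2$ throughout it. The passage shifted by $\pi$ has the same properties for $-\cos x$.

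Consider the sum $h\sum(a_i(x_t)-2)$. A complete lap contributes at least
$$(0.7e^5-40)/\nu_j\ge60/\nu_j .$$
Any part of lap $j$ contributes at least $-40/\nu_j$, and any part of lap $0$ contributes at least $0$. Also $1/\nu_{j+1}\le1.1/\nu_j$, and $1/\nu_j\le112L$ for every lap entered. It follows that
$$h\sum_{t<t_2}(a_i(x_t)-2)\ge0,\qquad h\sum_{t=t_1}^{t_2-1}(a_i(x_t)-2)\ge-9000L\quad\text{for all }t_1\le t_2. \tag{13}$$

**Closing the induction.** If $Y_{i,t}\ge T\zeta^2$ for all $t<t_2$, Lemma 4(iii) and (13) give
$$Y_{i,t_2}\le C(r_0^2+\zeta^2)e^{-2ht_2}.$$
Otherwise start the same estimate one step after the last time that $Y_i<T\zeta^2$. This gives
$$Y_{i,t_2}\le CT\zeta^2e^{18000L}=CT^3e^{-2000L}\le1/T .$$

If $n\ge1$ laps are complete by time $t_2$, then
$$S\ge ht_2\ge\sum_{j<n}0.7/\nu_j\ge9(n-1)^3/M .$$
Thus $x_{t_2}<2\pi(n+1)\le10(MS)^{1/3}$, which is also true when $n=0$. The lower bound on $x_{t_2}$ follows from (12). This proves (11).

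**Curvature.** The first seven laps have total duration less than $81M$. Afterwards $x_t\ge43.9$, and for one index $i$,
$$\partial_{y_i}^2J=2c_*a_i(x_t)\cos y_{i,t}\le-c_* .$$
Hence $\lambda_{\min}(\theta_t)\le-c_*$ whenever $\tau_7\le t\le S\sqrt T$, and in particular whenever $81M/h\le t\le S\sqrt T$.

For (a), take $M=100$ and $S=\sqrt T$. Only $O_\eta(\sqrt T)$ indices precede $\tau_7$. At those indices $|x_t|\le44$, so $\nu\ge0.008$. For small $r_0$ this gives $|U_x|\ge0.005$ and $\|\nabla J\|\ge c_*/100$.

For (b), take $M=\min\{10^{-4}\log(1/\sigma),T^{1/4}\}$ and $S=M^2$. Then $L=M\ge\log T$ for large $T$. The probability that $\lambda_{\min}(\theta_W)\le-c_*$ is at least
$$\Big(1-\frac1T\Big)\frac{M^2\sqrt T-81M/h-2}{T}\ge\frac{M^2}{2\sqrt T}. \qquad ∎$$

### C.4 Proof of Corollary 2

Use $U$ from C.3 with $M=100$, and let $h$ now be the gradient descent step. For small $h$ and $\|y_t\|$,
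$$x_{t+1}-x_t=h\nu(x_t)+O(h\|y_t\|^2),\qquad y_{i,t+1}^2\le e^{-2h(a_i(x_t)-1)}y_{i,t}^2 .$$
Suppose $y_{i,t}^2\le r_0^2e^{-2ht}$ before time $t_2$. Then (12) holds for small $r_0$, with no restriction on $t_2$ or on the size of $x$. The lap argument gives the first inequality in (13), which extends the bound on $y_i$ to time $t_2$.

The bound therefore holds for all time. As above, $|U_x|\ge1/200$ before $\tau_7$, and some $\partial_{y_i}^2U\le-1/2$ at every later time. ∎

### C.5 Proof of Theorem 3

Take $U_0=0$ and
$$a_1=a_2=a,\qquad a(x)=a_0\big(e^{k(\cos x-1)}-\vartheta/8\big).$$
Then $V_\theta$ is analytic and periodic. Since $a(0)>0$, the point $\theta^*=0$ is a local minimizer of $J$. Choose the parameters in this order:

1. $\iota=c\,\delta_0\eta^2$, with $c$ small.
2. $k\ge\iota^{-2}$ and $\vartheta=c\,\delta_0/k$, with $k$ so large that $e^{k(\cos\iota-1)}\le\vartheta/16$.
3. $a_0>0$ so small that $a$ and its first four derivatives are bounded by $1$.
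4. The tube radius $r$ small, and finally $r_0$ small.

Apply Lemma 4 with $\Gamma=r$ and $\zeta=e^{-T}$. We require its error $C(\eta r+r^2)$ to be at most $a_0\vartheta/8$.

**The iterates stay near the valley.** Let $Z_t=\alpha\sum_{j<t}\psi_j^x(O_j)$. By Lemma 1(i),
$$\mathbb P\Big(\max_{t\le\vartheta T}|Z_t|>\frac1{2\sqrt k}\Big)\le Ck\vartheta\le\delta_0/2 .$$
Let $\mathcal G$ be the event of Lemma 4 with this exceptional event removed. On $\mathcal G$ we claim that, for $t\le T$,
$$Y_{i,t}\le C_rr_0^2e^{-a_0\vartheta ht/4}+1/T. \tag{14}$$

Assume (14) before $t_2$. Lemma 4(i) and (ii) give, for $t\le t_2$,
$$\|z_t\|\le Cr,\qquad|x_t-Z_t|\le Cr+C_rr_0^2/(a_0\vartheta)+o(1)\le\frac1{2\sqrt k}\le\frac\iota2. \tag{15}$$
For $t\le\min(t_2,\vartheta T)$ we thus have $|x_t|\le1/\sqrt k$, and $e^{k(\cos x_t-1)}\ge1/2$. Hence
$$\sum_{t<t_2}a(x_t)\ge a_0\big(\tfrac12\min(t_2,\vartheta T)-\vartheta t_2/8\big)\ge a_0\vartheta t_2/4 .$$
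Lemma 4(iii) proves (14) at $t_2$, unless $Y_i$ has fallen below $T\zeta^2$. In that case the one-step bound gives $Y_{i,t_2}\le T\zeta^2e^{C_r\sqrt T}\le1/T$. This proves the claim.

On $\mathcal G$, every iterate with $\operatorname{dist}(x_t,2\pi\mathbb Z)\ge\iota$ now satisfies
$$\lambda_{\min}(\theta_t)\le-\lambda,\qquad\lambda:=c_*a_0\vartheta/16 .$$
It remains to show that most iterates are of this kind.

**The noise along the valley is non-degenerate.** At $y=0$ and $z=0$ we have $f=1/2$, $\bar\omega=\gamma/(2\sqrt2)$ and $(\bar G-\bar g)_x=0$. Put
$$\Psi(q)=\bar\omega\big(\cos2q-\tfrac12\bar\omega\sin2q\big).$$
Direct differentiation shows that $(G-g)_x$ equals $0$ on leaving state $0$, equals $\Psi+2\bar\omega^2\sin2q$ on leaving state $1$, and equals $-\Psi/2$ on leaving state $2$ or $5$.

Let $d_t,e_t$ be the terms in (2) for $\psi^x$. In the Markovian setting, when $s_t=0$, the definition of $d_t$ makes it the sum of the frozen function $\psi_t^x$ along the next excursion from $0$. The excursions through $5$ and $1$ give
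$$-\Psi/2\qquad\text{and}\qquad\Psi/2+2\bar\omega^2\sin2q .$$
These cannot vanish together. By periodicity and Lipschitz continuity, for small $r$,
$$\mathbb E[d_t^2\mid\mathcal F_t]\ge c \tag{16}$$
whenever $s_t=0$, $\theta_t$ is in the tube and $\|z_t\|\le Cr$. In the i.i.d. setting the same formulas give (16) without a condition on $s_t$. The chain visits $0$ at least every third step. So in either setting, on $\mathcal G$, (16) holds at least every third step.

**Occupation time.** Put $\tilde Z_t=Z_t+\alpha e_t$. Its increments are $\alpha d_t+O(\alpha\beta)$. Let $I=\{x:\operatorname{dist}(x,2\pi\mathbb Z)\le2\iota\}$. Choose a smooth periodic $\chi$ with
$$\chi''\ge\mathbf 1_I-C\iota,\qquad|\chi|,|\chi'|\le C\iota .$$
Such a function is obtained by subtracting the mean from a bump covering $I$ and integrating twice. Taylor expansion gives
$$\mathbb E[\chi(\tilde Z_{t+1})-\chi(\tilde Z_t)]\ge\tfrac12\alpha^2\,\mathbb E[\mathbf 1_I(\tilde Z_t)d_t^2]-C\iota\beta^2-C_\iota\beta^3 .$$
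Sum over $t<T$. The expected number of times at which both $\tilde Z_t\in I$ and (16) hold is at most $(C\iota/\eta^2+o(1))T$.

On $\mathcal G$, by (15), every time with $\operatorname{dist}(x_t,2\pi\mathbb Z)<\iota$ is within two steps of such a time. Therefore
$$\mathbb P\big(\lambda_{\min}(\theta_W)>-\lambda\big)\le\mathbb P(\mathcal G^c)+C\iota/\eta^2+o(1)\le\delta_0+o(1). \qquad ∎$$
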